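# Prediction from posterior inclusion probabilities under arbitrary collinearity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Posterior inclusion probabilities are the standard summary of Bayesian variable selection, but thresholding them can give very poor predictions when covariates are correlated. We show that sampling from them works for every design matrix and every model prior, provided that the included coefficients have independent normal priors. Consider the normal linear model with known variance and prior expected model size at most $s$. Up to logarithmic factors, order $s$ draws from the product of the inclusion probabilities together contain a predictor nearly as good as the Bayesian model average. This holds with high probability under the Bayesian model, and the number of draws is optimal in the worst case up to logarithmic factors. With more draws, the result extends to arbitrary likelihoods. The proof rests on a sharp entropy inequality for normal mixtures, which implies that the covariates of most posterior models lie close to one low-dimensional subspace.

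## 1 Introduction

A posterior distribution over $2^p$ regression models is usually reported through its $p$ marginals, the posterior inclusion probabilities (PIPs). The main predictive justification is due to Barbieri and Berger (2004). They showed that the median probability model, which keeps the variables with PIP at least one half, is the best single model for prediction in orthogonal and certain nested problems. They also recorded an example with highly correlated covariates in which it fails. Barbieri et al. (2021) identify further correlated situations in which it remains safe.

The issue is central to the Metropolized Adaptive Subspace (MAdaSub) algorithm of Staerk, Kateri and Ntzoufras (2021). Its proposal includes the covariates independently, with probabilities that converge to the PIPs up to truncation. The median probability model is the mode of this limiting proposal. In their analysis of the Tecator spectra, however, that model misses two of three groups of relevant channels, because the probability of each group is divided among its members. The authors suggest picking a few variables from each group.

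This raises a general question. *Do the PIPs determine a small model that predicts well, however the covariates are correlated?* There is reason for doubt. A model may fit only through a precise cancellation between its columns, and marginal probabilities do not record which columns belong together.

We give a positive answer by using draws from the limiting proposal in place of its mode. We assume independent normal priors on the included coefficients, and we evaluate probabilities under the Bayesian model. The design and the model prior are arbitrary. Let $s$ bound the prior expected model size, and let $D$ be one plus the mutual information between the coefficients and the data. Then $D$ is at most $s$ times a logarithmic factor.

In the normal linear model with known variance $\sigma^2$, the union of $K\gtrsim D$ proposals contains, with high probability, a predictor whose posterior risk is at most

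$$
(1+\varepsilon)\times\text{risk of the model average}\;+\;O\big(\sigma^2D^2\log(2s)/K\big).
$$

The constants depend only on $\varepsilon$ and the confidence level. No condition on eigenvalues or minimal signal strength is needed, and the posterior need not concentrate on any model.

Section 2 fixes the notation. Section 3 states this result (Theorem 1) and the structural results behind it, and relates them to earlier work. Section 4 treats arbitrary likelihoods. Section 5 gives a lower bound on the number of proposals and examples that delimit the assumptions. Section 6 is a discussion. The proofs are in Appendices A to D.

## 2 The setting

Let $X\in\mathbb R^{n\times p}$ be any matrix, with columns $X_1,\dots,X_p$. A model is a set $S\subseteq\{1,\dots,p\}$. Its prior is arbitrary, subject to $E|S|\le s$ for some $s\in[1,p]$. The coefficients are

$$
\beta_j=\tau\zeta_j\mathbf 1\{j\in S\},\qquad j=1,\dots,p, \tag{1}
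$$

where $\tau>0$ and the $\zeta_j$ are standard normal, independent of each other and of $S$. We write $\theta=X\beta$. Except in Section 4, the data follow the normal linear model

$$
Y=\theta+\sigma Z,\qquad Z\sim\mathcal N(0,I_n), \tag{2}
$$

with $Z$ independent of $(S,\beta)$ and $\sigma>0$ known.

The PIPs, the model average and its posterior risk are

$$
\pi_j=P(j\in S\mid Y),\qquad \bar\theta=E[\theta\mid Y],\qquad R=E\big[\|\theta-\bar\theta\|^2\mid Y\big].
$$

No predictor has posterior risk below $R$. For a model $V$, let $P_V$ be the orthogonal projection onto the span of its columns. The best predictor in this span is $P_V\bar\theta$, and its posterior risk is

$$
R_V=R+\|\bar\theta-P_V\bar\theta\|^2 .
$$

We measure the complexity of the prior at noise level $\lambda>0$ by

$$
D(\lambda)=1+\mathcal I(\theta;\theta+\lambda Z),
$$

where $\mathcal I$ denotes mutual information. This is non-increasing in $\lambda$, and

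$$
D(\lambda)\le 1+s\log\frac{ep}{s}+\frac s2\log\Big(1+\frac{\tau^2\max_j\|X_j\|^2}{\lambda^2}\Big). \tag{3}
$$

Indeed, the entropy of $S$ is at most $s\log(ep/s)$. Given $S$, the information equals $\frac12\log\det(I+\tau^2X_S^TX_S/\lambda^2)$, to which Hadamard's inequality applies.

In model (2), the relation between mutual information and mean squared error (Guo, Shamai and Verdú, 2005) gives

$$
E R\le 2\sigma^2D(\sigma). \tag{4}
$$

If $\tau^2\max_j\|X_j\|^2/\sigma^2$ is polynomial in $p$, then $\sigma^2D(\sigma)$ is at most of the usual order $\sigma^2s\log(2p)$.

**Remark 2.1.** Prior (1) is the conjugate prior with independent coefficients. The model prior may be Bernoulli or beta-binomial, or it may encode groups, heredity constraints or dependence on the design.

## 3 Sampling a model from the inclusion probabilities

### 3.1 The construction and its risk

> **Algorithm 1 (union of proposals).**
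>
> **Input:** the PIPs $\pi_1,\dots,\pi_p$ and an integer $K$.
>
> 1. Draw $K$ independent models, each containing every variable $j$ independently with probability $\pi_j$.
> 2. Let $V$ be their union.
>
> **Output:** the model $V$.

The algorithm uses neither the design nor any joint inclusion probability. Its output satisfies $E|V|\le Ks$.

More generally, we call $V$ a *$K$-fold sampled model* if, given $Y$, it is independent of $(S,\beta)$ and contains each $j$ independently with probability at least $1-e^{-K\pi_j}$. The output of Algorithm 1 has this property. Probabilities below refer to the joint law of $(S,\beta,Y,V)$.

**Theorem 1.** *For $\varepsilon,\delta\in(0,1)$ there is a constant $C=C(\varepsilon,\delta)$, polynomial in $1/(\varepsilon\delta)$, with the following property. Assume (1) and (2), with any design and any model prior satisfying $E|S|\le s$. Let $D\ge D(\sigma)$ and $K\ge CD$. Then every $K$-fold sampled model satisfies, with probability at least $1-\delta$,*

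$$
R_V\le(1+\varepsilon)R+C\,\frac{\sigma^2D^2\log(2s)}{K}.
$$

For a suitable $K$ of order $D\log(2s)$, the last term is at most $\varepsilon\sigma^2D$. By (3), Algorithm 1 then returns a model of expected size at most $s^2$ times logarithmic factors.

Computing $P_V\bar\theta$ requires the model average. Least squares on $V$ requires only the PIPs and the data, and it also obeys a bound that holds for every design.

**Corollary 2.** *For $\delta\in(0,1)$ there are constants $C_1,C_2$, depending only on $\delta$, with the following property. Assume (1) and (2), let $D\ge D(\sigma)$, and run Algorithm 1 with $K=\lceil C_1D\rceil$. Then, with probability at least $1-\delta$,*

$$
\|P_VY-\theta\|^2\le C_2\,\sigma^2sD\log(2p).
$$

**Remark 3.1.** Exact PIPs are not needed. If $r_j\ge\pi_j/a$ for all $j$, the union of $\lceil aK\rceil$ proposals with probabilities $r_j$ is a $K$-fold sampled model.

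For a model prior with full support, the truncated proposal probabilities of MAdaSub converge in probability to limits of at least $\pi_j/2$ (Staerk et al., 2021, Corollary 2). Hence the bound of Theorem 1 holds for the union of the $2K$ proposals following iteration $t$, with probability at least $1-\delta-o(1)$ as $t\to\infty$. It does not matter whether any of these proposals is accepted.

### 3.2 The posterior lies near a low-dimensional subspace

Two models that fit the data have similar fitted vectors, but their columns may point in unrelated directions. The next theorem says that, for typical data, these directions nearly fit into a small common subspace. For a linear subspace $H\subseteq\mathbb R^n$, put

$$
t_H(S)=\tau\Big(\sum_{j\in S}\operatorname{dist}(X_j,H)^2\Big)^{1/2}.
$$

**Theorem 3.** *Under (1) and (2), there is a subspace $H=H(Y)$, depending measurably on the data, such that*

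$$
E\dim H\le2D(\sigma)\qquad\text{and}\qquad E\,t_H(S)\le2\sigma D(\sigma).
$$

The accuracy is set by the noise level. The lengths $\tau\|X_j\|$ enter only through the logarithm in (3).

Theorem 3 follows from an inequality for the differential entropy $\operatorname{Ent}(Y)$ of a normal mixture. We write $\preceq$ for the semidefinite order.

**Theorem 4.** *Let $S$ take finitely many values, and let $Y\mid S\sim\mathcal N(0,\Sigma_S)$ in $\mathbb R^n$, with every $\Sigma_S$ positive definite. Let $\pi(S\mid y)$ be the posterior weights, and define*

$$
\Delta(y)=\max\Big\{\log\Big|\det\sum_S\pi(S\mid y)A_S\Big|\;:\;A_S\in\mathbb R^{n\times n},\ A_SA_S^T\preceq\Sigma_S\Big\}.
$$

*Then*

$$
E\,\Delta(Y)\le\operatorname{Ent}(Y)-\frac n2\log(2\pi e).
$$

Equality holds for a single normal distribution. Concavity of entropy gives only the weaker bound with the posterior average outside the log-determinant.

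Two features of Theorem 4 matter here. The square roots $A_S$ may be rotated separately for each component and each $y$, which allows small angles between models to be detected. The constant is exact, so the $n$ noise dimensions cancel.

### 3.3 Comparison to related approaches

The results of Barbieri and Berger (2004) and Barbieri et al. (2021) concern exact optimality among single models. They hold for given data and structured designs, with each model using its own posterior mean. Theorem 1 holds for all designs and compares with the model average itself. In return, it allows a larger model and an exceptional set of data. Predicting by projection onto a submodel follows Goutis and Robert (1998); see Piironen and Vehtari (2017) for empirical comparisons.

The standard tool for arbitrary designs is Maurey's sampling argument (Pisier, 1981). For standardized covariates, $\|X_j\|^2=n$, it gives $E(R_V-R)\le sn\tau^2/K$. Reaching the usual sparse rate by this bound requires $K$ of order $n\tau^2/\sigma^2$, up to logarithms. In Theorem 1 this quantity enters only logarithmically. We apply Maurey's argument after a first sampling stage, whose analysis adapts the leave-one-out treatment of leverage scores by Cohen et al. (2015).

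Chandrasekaran, Meka and Stavropoulos (2025) give an efficient prediction algorithm for general designs when the support is chosen uniformly at random. Our question concerns the information contained in the PIPs, and the support may have any distribution.

The geometric lemma behind Theorem 4 is an analogue of the visibility estimate in Guth's (2010) proof of the endpoint multilinear Kakeya inequality; see also Carbery and Valdimarsson (2013). We derive it from Yau's (1978) solution of the complex Monge–Ampère equation. That equation has already been used in incidence geometry, in particular by X. Hu for the joints problem (see the account in arXiv:2612.20799), and we claim no priority for the method. Describing a Monge–Ampère measure on $\mathbb R^n$ by volumes of convex sets goes back to Bedford and Taylor (1986). Rotating two normal vectors along an ellipse is a classical device, which Kane (2011) used for polynomials.

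## 4 Extension to arbitrary likelihoods

The normal likelihood can be dropped if the noise variance is replaced by the Bayes risk.

**Theorem 5.** *For $\varepsilon,\delta\in(0,1)$ there is a constant $C=C(\varepsilon,\delta)$, polynomial in $1/(\varepsilon\delta)$, with the following property. Assume (1), and let the data $Y$ have any conditional distribution given $(S,\beta)$. Suppose that $r=ER>0$. Let $D\ge D(\sqrt r)$ and $K\ge CD$. Then every $K$-fold sampled model satisfies, with probability at least $1-\delta$,*

$$
R_V\le(1+\varepsilon)R+C\,\frac{rD^2\log(2s)}{K}.
$$

Thus order $D^2\log(2s)$ proposals give $R_V\le(1+\varepsilon)R+\varepsilon r$.

The theorem covers generalized linear models, with squared loss on the linear predictor and proper priors on nuisance parameters. Moreover, $X$ need not be the design that generated $Y$. It may contain the covariate values at which predictions are wanted.

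**Remark 4.1.** Theorems 1 and 5 extend to finite scale mixtures in (1). Replace each column by one rescaled copy for every possible scale, and regard the choice of scales as part of the model. The PIPs of the copies add up to $\pi_j$, while $\theta$, the model size and the relevant spans are unchanged. Bound (3) is then applied to the enlarged design.

## 5 Examples and a lower bound

### 5.1 Keeping the largest inclusion probabilities

Let $e_1,e_2$ be orthonormal. Suppose that $p/3$ columns equal $e_1$ and the others equal $e_2$, and that the prior selects one column uniformly from each group. Whatever the data, the PIPs in the two groups are $3/p$ and $3/(2p)$.

For every $k\le p/3$, the $k$ variables with the largest PIPs therefore miss $e_2$. When $\tau\ge\sigma$, their excess risk is of order $\tau^2$, although $s=2$. So thresholding cannot replace sampling in Theorem 1.

### 5.2 The number of proposals

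The simple example above needs only a few proposals. In general, nearly $s$ are necessary.

**Theorem 6.** *There is an absolute constant $c>0$ such that, for every sufficiently large even $s$, there are a design and a model prior with the following properties under (1) and (2), with $\sigma=\tau=1$. Every model in the support of the prior has size $s$, and $D(1)=O(s\log s)$. For each integer $1\le K\le s^4$, the output of Algorithm 1 satisfies*

$$
P\big(R_V-R\ge cs^2/K\big)\ge\tfrac23 .
$$

In this example, $R_V=O(s\log s)$ with high probability requires $K\gtrsim s/\log s$. By Theorem 1 and (4), $K$ of order $s\log^2s$ suffices.

The construction consists of blocks in which the data are occasionally explained equally well by many pairs of columns. A single block with very long columns, conditioned on this event, also shows that Theorem 1 cannot hold for every data set.

### 5.3 Zellner's prior

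Theorem 1 does not extend to the $g$-prior with an arbitrary model prior. Take orthonormal vectors $u,e,w_1,\dots,w_M$. Give equal prior probability to the $M$ models with columns

$$
u+aw_i\qquad\text{and}\qquad u+aw_i+a^2e .
$$

As $a\to0$, all their spans converge to $\operatorname{span}(u,e)$, so all PIPs converge to $1/M$. With probability at least $1-K^2/M-o(1)$, Algorithm 1 selects no complete pair.

On this event, let $J$ index the selected columns of the second type. The vector $e-a\sum_{i\in J}w_i$ is orthogonal to every selected column. In the limit, the component of $\bar\theta$ along $e$ is lost. Its squared length is of order $g\sigma^2$ for large $g$, whereas the mutual information is $O(\log M+\log g)$.

## 6 Discussion

With independent normal coefficient priors, collinearity can make the ranking of PIPs useless, but for typical data it cannot destroy their predictive content. Sampling recovers that content. It gives a general form of the advice to take a few variables from each correlated group, and it applies when no groups are apparent. It also gives the rejected proposals of MAdaSub a statistical use.

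The results take the PIPs as given and say nothing about the time needed to estimate them. They are averages under the Bayesian model, and they do not cover an improper prior on the error variance. The constants have not been optimized.

Two questions remain. The lower bound uses a dependent model prior, so fewer proposals may suffice under a Bernoulli prior. We also do not know whether a rule that uses the design as well as the PIPs can always reduce the model size to nearly linear in $s$.

## A The entropy inequality

**Notation A.1.** Write $z=x+iv\in\mathbb C^n$, and let $\omega_n$ be the volume of the unit ball in $\mathbb R^n$. For a compact convex set $\Gamma\subset\mathbb R^n$, let $h_\Gamma(e)=\max_{\xi\in\Gamma}\langle\xi,e\rangle$. For a smooth real function $\varphi$, put

$$
\mathcal L\varphi=4\big(\partial^2\varphi/\partial z_j\partial\bar z_k\big)_{j,k},
\qquad\text{so that}\qquad
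\operatorname{Re}\mathcal L\varphi=\nabla_x^2\varphi+\nabla_v^2\varphi .
$$

The function $\varphi_0(z)=\frac12\log(1+\|z\|^2)$ satisfies $\det\mathcal L\varphi_0=2^n(1+\|z\|^2)^{-n-1}$. The integral of this determinant over $\mathbb C^n$ is

$$
c_n=(2\pi)^n/n! .
$$

We use Yau's theorem on complex projective space $\mathbb{CP}^n\supset\mathbb C^n$ in the following form.

**Theorem A.1 (Yau, 1978).** *Let $f$ be smooth and positive on $\mathbb{CP}^n$, with $\int_{\mathbb C^n}f\det\mathcal L\varphi_0=c_n$. Then there is a smooth real function $\psi$ on $\mathbb{CP}^n$ such that $\varphi=\varphi_0+\psi$ satisfies $\mathcal L\varphi\succ0$ and $\det\mathcal L\varphi=f\det\mathcal L\varphi_0$ on $\mathbb C^n$.*

We also use the concavity of $\det^{1/n}$ on positive Hermitian matrices, and Urysohn's inequality in the form

$$
E\,h_\Gamma(Z)\ge E\|Z\|\,\big(\operatorname{vol}\Gamma/\omega_n\big)^{1/n},\qquad Z\sim\mathcal N(0,I_n). \tag{5}
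$$

**Lemma A.2.** *Let $\rho\ge0$ be continuous and compactly supported on $\mathbb R^n$, with $\int\rho<1$. There are uniformly bounded, non-empty, compact convex sets $\Gamma_x\subset\mathbb R^n$, with $(x,e)\mapsto h_{\Gamma_x}(e)$ Borel measurable, such that:*

*(a) $\operatorname{vol}\Gamma_x\ge c_n\rho(x)$ for all $x$;*

*(b) for every curve $c(\alpha)=a\cos\alpha+b\sin\alpha$ with $a,b\in\mathbb R^n$,*

$$
\frac1{2\pi}\int_0^{2\pi}h_{\Gamma_{c(\alpha)}}\big(c'(\alpha)\big)\,d\alpha\le1 .
$$

*Proof.* Choose a continuous, compactly supported $\rho_1\ge0$ with $\int\rho_1<1$ and $\rho_1>\rho$ on the support of $\rho$. Fix a centred isotropic normal density $\chi$ with variance so small that $\chi*\rho_1^{1/n}\ge\rho^{1/n}$ everywhere.

*Step 1: a potential concentrated near $\mathbb R^n$.* For $\lambda\in(0,1)$, let

$$
F_\lambda(x+iv)=\rho_1(x)\,\frac{\mathbf 1\{\|v\|\le\lambda\}}{\omega_n\lambda^n}.
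$$

This function has a smooth, compactly supported majorant $F$ with $\int F<1$. Apply Theorem A.1 to $f=c_nF/\det\mathcal L\varphi_0+1-\int F$. We obtain a plurisubharmonic function $\varphi_\lambda$ with $\varphi_\lambda-\varphi_0$ bounded.

The matrix $\operatorname{Re}\mathcal L\varphi_\lambda$ is the average of $\mathcal L\varphi_\lambda$ and its complex conjugate. Concavity therefore gives

$$
\det(\nabla_x^2\varphi_\lambda+\nabla_v^2\varphi_\lambda)\ge\det\mathcal L\varphi_\lambda\ge c_nF_\lambda .
$$

Let $\Phi_\lambda$ be the convolution of $\varphi_\lambda$ with $\chi$ in the variable $x$, shifted so that $\Phi_\lambda(0)=0$. It is plurisubharmonic, and $\Phi_\lambda-\varphi_0$ is bounded. By concavity again,

$$
\det(\nabla_x^2\Phi_\lambda+\nabla_v^2\Phi_\lambda)(x+iv)\ge\frac{c_n\rho(x)}{\omega_n\lambda^n}\qquad\text{for }\|v\|\le\lambda. \tag{6}
$$

*Step 2: bounds independent of $\lambda$.* Fix $z\in\mathbb C^n$ and a real unit vector $e$. The function $u(w)=\varphi_\lambda(z+we)$ is subharmonic on $\mathbb C$. It differs from $\frac12\log(1+|w|^2)$ by a function that is smooth on the Riemann sphere. Hence, up to a constant, it is the logarithmic potential of a probability measure $\mu$ with bounded density. Writing $w=w_1+iw_2$, we have

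$$
\partial_{w_1}u-i\,\partial_{w_2}u=\int\frac{d\mu(w')}{w-w'} .
$$

For a Schwartz function $k$ on $\mathbb R$, the Cauchy transform $\int k(t)(t-w')^{-1}dt$ is bounded, uniformly in non-real $w'$, by a constant times the $L^1$ norm of the Fourier transform of $k$. Apply this to the one-dimensional marginal of $\chi$ and to its derivative.

The density $\chi$ factorizes along $e$ and $e^\perp$. It follows that the first derivatives of $\Phi_\lambda$ in the directions $e$ and $ie$, and its second derivative in the direction $e$, are bounded by a constant $C_0$ depending only on $\chi$. Thus the $\Phi_\lambda$ are uniformly Lipschitz, and $\nabla_x^2\Phi_\lambda\preceq C_0I_n$.

*Step 3: the convex sets.* Put $f_{x,\lambda}(v)=\Phi_\lambda(x+iv)+C_0\|v\|^2/2$. Then

$$
\nabla^2f_{x,\lambda}\succeq\nabla_v^2\Phi_\lambda+\nabla_x^2\Phi_\lambda\succ0 .
$$

So $\nabla f_{x,\lambda}$ is injective. By (6), it maps the ball $\{\|v\|\le\lambda\}$ onto a set of volume at least $c_n\rho(x)$.

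By the Arzelà–Ascoli theorem, $\Phi_\lambda$ converges locally uniformly to a Lipschitz function $\Phi$ along some sequence $\lambda\to0$. The function $f_x(v)=\Phi(x+iv)+C_0\|v\|^2/2$ is convex. Let $\Gamma_x$ be its subdifferential at $0$.

For $\|v_\lambda\|\le\lambda$, the vectors $\nabla f_{x,\lambda}(v_\lambda)$ are bounded. Passing to the limit in the subgradient inequality shows that all their limit points belong to $\Gamma_x$. Hence the gradient images above eventually lie in any given neighbourhood of $\Gamma_x$. This proves (a). Moreover,

$$
h_{\Gamma_x}(e)=\lim_{\gamma\downarrow0}\frac{\Phi(x+i\gamma e)-\Phi(x)}{\gamma}, \tag{7}
$$

which gives measurability and uniform boundedness.

*Step 4: ellipses.* The curve $c$ extends to an entire function, with

$$
c(\alpha+i\gamma)=c(\alpha)\cosh\gamma+i\,c'(\alpha)\sinh\gamma .
$$

The function $\Phi_\lambda\circ c$ is subharmonic and periodic in $\alpha$. Its average $M_\lambda(\gamma)$ over $\alpha\in[0,2\pi]$ is therefore convex in $\gamma$. Since $\Phi_\lambda-\varphi_0$ is bounded, $M_\lambda(\gamma)\le|\gamma|+O(1)$. Convexity then forces $M_\lambda(\gamma)-M_\lambda(0)\le\gamma$ for $\gamma>0$.

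This inequality passes to the limit $\Phi$. Divide it by $\gamma$ and let $\gamma\downarrow0$. Since $\Phi$ is Lipschitz and $\cosh\gamma-1=O(\gamma^2)$, formula (7) and dominated convergence give (b). ∎

**Proof of Theorem 4.** Let $Y'$ be a conditionally independent copy of $Y$ given $S$, and put $c(\alpha)=Y\cos\alpha+Y'\sin\alpha$. For each $\alpha$, the pair $(c(\alpha),c'(\alpha))$ has the law of $(Y,Y')$. For any $\rho$ as in Lemma A.2, part (b) therefore gives

$$
E\,h_{\Gamma_Y}(Y')\le1 .
$$

Fix $y$, take matrices $A_S$ attaining $\Delta(y)$, and let $A=\sum_S\pi(S\mid y)A_S$. A vector with law $\mathcal N(0,\Sigma_S)$ can be written as $A_SZ$ plus an independent centred normal vector. Using convexity of the support function twice, and then (5) for $A^T\Gamma_y$, we obtain

$$
\begin{aligned}
E[h_{\Gamma_y}(Y')\mid Y=y]
&\ge\sum_S\pi(S\mid y)\,E\,h_{\Gamma_y}(A_SZ)\\
&\ge E\,h_{\Gamma_y}(AZ)\\
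&\ge E\|Z\|\Big(\frac{e^{\Delta(y)}c_n\rho(y)}{\omega_n}\Big)^{1/n}.
\end{aligned}
$$

The function $\Delta$ is continuous and bounded. Let $\rho$ increase to the density $f_Y$ of $Y$. Then

$$
E\big[(e^{\Delta(Y)}f_Y(Y))^{1/n}\big]\le b_n,\qquad b_n=\frac{(n!\,\omega_n)^{1/n}}{2\pi\,E\|Z\|}.
$$

By Jensen's inequality, $E\Delta(Y)-\operatorname{Ent}(Y)\le n\log b_n$.

Apply this bound to $N$ independent copies of $(S,Y)$. Block-diagonal choices of the matrices show that $\Delta$ for the product is at least the sum of the individual values. Hence

$$
E\Delta(Y)-\operatorname{Ent}(Y)\le n\log b_{nN}.
$$

By Stirling's formula, $b_{nN}\to(2\pi e)^{-1/2}$ as $N\to\infty$. ∎

## B The common subspace

**Proof of Theorem 3.** By rescaling we may take $\sigma=1$. Put $F_S=\tau X_S$ and $\Sigma_S=I_n+F_SF_S^T$. Theorem 4 gives

$$
E\Delta(Y)\le\operatorname{Ent}(Y)-\operatorname{Ent}(Z)=D(1)-1. \tag{8}
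$$

Fix $y$ and discard models of prior probability zero. Choose matrices $A_S$ attaining $\Delta(y)$. They maximize a continuous function, the absolute determinant, over a fixed compact set, so the choice can be made measurable in $y$.

The matrix $A=\sum_S\pi(S\mid y)A_S$ is invertible, because the admissible choice $A_S=\Sigma_S^{1/2}$ already gives determinant at least one. After multiplying all $A_S$ on the right by one orthogonal matrix, we may assume that $A$ is symmetric and positive definite. Put

$$
B=A^{-1},\qquad Q_S=(B\Sigma_SB)^{1/2}.
$$

The set $\{G:GG^T\preceq\Sigma_S\}$ is convex. By first-order optimality, $A_S$ maximizes $\operatorname{tr}(BG)$ over this set. The matrices $BG$ that occur are exactly the products $Q_SU$ with $\|U\|_{\rm op}\le1$. Since $Q_S\succ0$, the trace is maximal only at $U=I_n$. Thus $BA_S=Q_S$, and

$$
\sum_S\pi(S\mid y)\,Q_S=I_n. \tag{9}
$$

The square root is operator monotone, so $Q_S\succeq B$. By (9), $B\preceq I_n$. Since $1-b\le-\log b$ for $b>0$,

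$$
\sum_S\pi(S\mid y)(\operatorname{tr}Q_S-\operatorname{tr}B)=\operatorname{tr}(I_n-B)\le-\log\det B=\Delta(y). \tag{10}
$$

Let $W_S=BF_SF_S^TB$, so that $Q_S^2=B^2+W_S$. For $a\ge0$ we have $B^2+aW_S\preceq(1+a\operatorname{tr}W_S)I_n$. Therefore

$$
\begin{aligned}
\operatorname{tr}Q_S-\operatorname{tr}B
&=\frac12\int_0^1\operatorname{tr}\big[(B^2+aW_S)^{-1/2}W_S\big]\,da\\
&\ge\sqrt{1+\operatorname{tr}W_S}-1\;\ge\;\|BF_S\|_F-1 ,
\end{aligned}
$$

where $\|\cdot\|_F$ is the Frobenius norm. Together with (10), this gives $E[\|BF_S\|_F\mid Y=y]\le1+\Delta(y)$.

Let $H(y)$ be spanned by the eigenvectors of $B$ with eigenvalue below $1/2$. By (10), $\dim H(y)\le2\Delta(y)$. Also $t_H(S)\le2\|BF_S\|_F$. Taking expectations and using (8) proves both claims. ∎

## C The risk of a sampled model

The following lemma holds for any likelihood.

**Lemma C.1.** *Assume (1). Let $\varepsilon,\delta\in(0,1)$, $\eta=\varepsilon\delta/56$ and $k,T>0$. Suppose that $H$ is a random subspace, conditionally independent of $(S,\beta)$ given $Y$, and that the event*

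$$
G_0=\{\dim H\le k,\ t_H(S)\le T\}
$$

*has probability at least $1-\eta$. If $K\ge2k/\eta$, then every $K$-fold sampled model satisfies, with probability at least $1-\delta$,*

$$
R_V\le(1+\varepsilon)R+\frac{192\,T^2\log(s/\eta)}{\delta K}.
$$

*Proof.* Put $x_j=\tau X_j$ and $m=K/2$. Given $Y$, let $N_j$ and $N_j'$ be independent Poisson variables with mean $m\pi_j$, independent of $(S,\beta,H)$. Let $V_1=\{j:N_j>0\}$ and $V_2=\{j:N_j'>0\}$.

The union $V_1\cup V_2$ contains each $j$ independently with probability $1-e^{-K\pi_j}$. Enlarging a model cannot increase $R_V$, so it suffices to treat $V=V_1\cup V_2$. Define

$$
d_j=\|x_j-P_{V_1}x_j\|,\qquad u^2=\sum_{j\in S}d_j^2,\qquad\lambda=T^2/\eta .
$$

*Step 1: the first sample nearly spans the columns of $S$.* Condition on $(Y,H)$, and suppose that $\dim H\le k$. Let

$$
\rho_j=P(j\in S,\ G_0\mid Y,H)\le\pi_j .
$$

Thin the $N_j$ to independent Poisson variables $N_j^0$ with means $m\rho_j$. Put $W=\sum_jN_j^0x_jx_j^T$ and $\ell_j=x_j^T(W+\lambda I_n)^{-1}x_j$. The range of $W$ lies in the span of the columns in $V_1$, so $\ell_j\ge d_j^2/\lambda$.

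A Poisson variable $N$ satisfies $E[Nf(N)]=E[N]\,Ef(N+1)$. This identity and the Sherman–Morrison formula give

$$
E\operatorname{tr}\big[W(W+\lambda I_n)^{-1}\big]
=m\sum_j\rho_j\,E\frac{\ell_j}{1+\ell_j}
\ge m\sum_j\rho_j\,E\frac{d_j^2}{\lambda+d_j^2}.
$$

The matrix $W(W+\lambda I_n)^{-1}$ is bounded above by both $I_n$ and $W/\lambda$. Use the first bound on $H$ and the second on $H^\perp$. The left-hand side is then at most

$$
k+\frac m\lambda\sum_j\rho_j\operatorname{dist}(x_j,H)^2\le k+\frac{mT^2}{\lambda}\le2m\eta .
$$

Given $(Y,H)$, the set $V_1$ is independent of $S$. Also $\sum_{j\in S}d_j^2/(\lambda+d_j^2)\ge u^2/(\lambda+u^2)$. Removing the conditioning and adding $P(G_0^c)$, we obtain $E[u^2/(\lambda+u^2)]\le3\eta$. Consequently,

$$
P(u^2>\lambda)\le6\eta,\qquad E\big[u^2\mathbf 1\{u^2\le\lambda\}\big]\le6\eta\lambda=6T^2. \tag{11}
$$

*Step 2: the second sample averages the residuals.* Let $\Lambda=2\log(s/\eta)$, and define

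$$
G=\{u^2\le\lambda\}\cap\{\zeta_j^2\le\Lambda\text{ for all }j\in S\}.
$$

Since $P(\zeta_j^2>\Lambda)\le e^{-\Lambda/2}$, (11) gives $P(G^c)\le7\eta$. Put

$$
a_j=E\big[\zeta_j\mathbf 1\{j\in S\}\mathbf 1_G\mid Y,V_1\big],\qquad
\theta_G=E[\theta\mathbf 1_G\mid Y,V_1]=\sum_ja_jx_j .
$$

By the Cauchy–Schwarz inequality, $a_j^2\le\pi_j\Lambda\,P(j\in S,\,G\mid Y,V_1)$. The vector

$$
P_{V_1}\theta_G+\sum_{j:\pi_j>0}\frac{N_j'}{m\pi_j}\,a_j\,(x_j-P_{V_1}x_j)
$$

lies in the span of the columns in $V$. Given $(Y,V_1)$, it has mean $\theta_G$ and total variance $\sum_{j:\pi_j>0}a_j^2d_j^2/(m\pi_j)$. Hence $\xi=\|\theta_G-P_V\theta_G\|$ satisfies

$$
E\xi^2\le\frac\Lambda m\,E[u^2\mathbf 1_G]\le\frac{12\Lambda T^2}{K}. \tag{12}
$$

*Step 3: removing the truncation.* Let $\alpha=P(G^c\mid Y,V_1)$. Since $V_1$ is independent of $\theta$ given $Y$,

$$
(1-\alpha)\bar\theta-\theta_G=E\big[(\theta-\bar\theta)\mathbf 1_{G^c}\mid Y,V_1\big].
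$$

The right-hand side has norm at most $\sqrt{\alpha R}$. Therefore

$$
(1-\alpha)\,\|\bar\theta-P_V\bar\theta\|\le\xi+\sqrt{\alpha R}.
$$

By Markov's inequality and (12), with probability at least $1-\delta$ we have both $\alpha\le14\eta/\delta=\varepsilon/4$ and $\xi^2\le24\Lambda T^2/(\delta K)$. On this event,

$$
R_V-R\le\tfrac{32}{9}(\xi^2+\alpha R)\le\frac{96\Lambda T^2}{\delta K}+\varepsilon R .
$$

This is the stated bound. ∎

**Proof of Theorem 1.** Take $H$ from Theorem 3. By Markov's inequality, the hypothesis of Lemma C.1 holds with $k=4D/\eta$ and $T=4\sigma D/\eta$. The lemma gives the result. ∎

**Proof of Corollary 2.** We have

$$
\|P_VY-\theta\|^2=\|\theta-P_V\theta\|^2+\sigma^2\|P_VZ\|^2 .
$$

Given $(Y,V)$, the first term has expectation at most $R_V$. Take $C_1=C(1/2,\delta/5)$ from Theorem 1. That theorem, (4) and two applications of Markov's inequality bound the first term by a constant times $\sigma^2D\log(2s)$, outside an event of probability $3\delta/5$.

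For each fixed model $U$, we have $E\exp(\|P_UZ\|^2/4)\le2^{|U|}$. Hence

$$
E\sum_U(2p)^{-|U|}\exp(\|P_UZ\|^2/4)\le(1+1/p)^p\le e .
$$

With probability at least $1-\delta/5$, every model $U$ therefore satisfies

$$
\|P_UZ\|^2\le4|U|\log(2p)+4\log(5e/\delta).
$$

Finally, $|V|\le5Ks/\delta$ with probability at least $1-\delta/5$. Combining these bounds proves the claim. ∎

**Proof of Theorem 5.** Let $\eta=\varepsilon\delta/56$ and $\sigma_0=\sqrt r/\eta$, so that $D(\sigma_0)\le D$. Let $Z$ be standard normal and independent of $(S,\beta,Y)$.

Apply Theorem 3 to the artificial observation $\theta+\sigma_0Z$, and call the resulting subspace map $H_0$. With $k=8D/\eta$ and $T=8\sigma_0D/\eta$, the event $G_0$ for the subspace $H_0(\theta+\sigma_0Z)$ has probability at least $1-\eta/2$.

Now put $H=H_0(\bar\theta+\sigma_0Z)$. This subspace is conditionally independent of $(S,\beta)$ given $Y$. By Pinsker's inequality, applied conditionally on $(S,\beta,Y)$, the total variation distance between the laws of $(S,\theta+\sigma_0Z)$ and $(S,\bar\theta+\sigma_0Z)$ is at most

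$$
\frac{E\|\theta-\bar\theta\|}{2\sigma_0}\le\frac\eta2 .
$$

So the event $G_0$ for $H$ has probability at least $1-\eta$, and Lemma C.1 applies. ∎

## D The lower bound

**Proof of Theorem 6.** Let $s=2m$, $M=m^{40}$ and $L=c_0m$, where the absolute constant $c_0>0$ is chosen below. We take $m$ large enough that $L\ge1$.

*The design and the prior.* The design has $m$ mutually orthogonal blocks. Each block is built from orthonormal vectors $e_1,e_2,w_1,\dots,w_M$ and contains the $M$ pairs of columns

$$
L(e_1+w_i),\qquad L(e_2-w_i),\qquad i=1,\dots,M .
$$

The prior selects one pair uniformly and independently in each block. By (3), $D(1)=O(s\log s)$. If pair $i^*$ is selected in a block, the signal there is

$$
L\zeta_1e_1+L\zeta_2e_2+b\,w_{i^*},\qquad b=L(\zeta_1-\zeta_2),
$$

where $\zeta_1,\zeta_2$ are the two coefficients.

*An ambiguous block.* The coordinates $Y_1,Y_2$ of the data along $e_1,e_2$ are independent $\mathcal N(0,1+L^2)$ variables. Call the block ambiguous if $L\le Y_1\le2L$ and $|Y_1-Y_2|\le1$. This event has probability at least $c_1/L$ for an absolute constant $c_1>0$. With $c_0=c_1/3$, some block is ambiguous with probability at least $1-e^{-3}>0.95$.

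Condition on these two coordinates in every block, and consider the first ambiguous block. Put $\kappa=L^2/(1+L^2)\in[\frac12,1)$. Conditionally,

$$
L\zeta_1\sim\mathcal N(\kappa Y_1,\kappa),\qquad b\sim\mathcal N(\mu,2\kappa),\qquad\mu=\kappa(Y_1-Y_2),
$$

so $|\mu|\le1$. The index $i^*$ is uniform and independent of the coefficients.

*Its posterior is diffuse.* Let $W_i=b\mathbf 1\{i=i^*\}+Z_i$ be the data coordinate along $w_i$. The posterior probability $q_i$ of pair $i$ is proportional to $e^{f(W_i)}$, where

$$
f(w)=\frac{w^2}2-\frac{(w-\mu)^2}{2(1+2\kappa)},\qquad-\frac12\le f(w)\le\frac{w^2+|w|}3 .
$$

With probability $1-o(1)$, we have $\max_i|W_i|\le\sqrt{2.1\log M}$. On this event,

$$
\max_iq_i\le M^{-0.3+o(1)}\le M^{-1/4}.
$$

The probability that $V$ contains a complete pair of this block is then at most $K^2\sum_iq_i^2\le s^8M^{-1/4}=o(1)$.

*A direction that is missed.* Let $J$ be the set of indices $i$ for which the column $L(e_1+w_i)$ is in $V$. Since $E|J|\le K$, we have $|J|\le10K$ with probability at least $0.9$. If no pair is complete, the vector

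$$
\nu=e_1-\sum_{i\in J}w_i
$$

is orthogonal to every column in $V$. Furthermore,

$$
\langle\bar\theta,\nu\rangle\ge\kappa Y_1-E\big[\,|L\zeta_1-\kappa Y_1|+|b|\;\big|\;Y\big].
$$

The last term has conditional mean below $4$, so it is at most $40$ with probability at least $0.9$. In that case $\langle\bar\theta,\nu\rangle\ge L/2-40\ge L/4$ for large $m$.

All these events hold together with probability at least $0.95\,(0.8-o(1))\ge2/3$. On their intersection,

$$
R_V-R\ge\frac{\langle\bar\theta,\nu\rangle^2}{\|\nu\|^2}\ge\frac{L^2}{176K}=\frac{c_0^2}{704}\cdot\frac{s^2}{K}.
$$

This proves the theorem with $c=c_0^2/704$. ∎
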